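\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Ical}{\mathcal I}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tn}[1]{{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trace}{trace}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{remark}[proposition]{Remark}

\title{The optimal rank for American option pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the rank that a conditional expectation operator needs if it is
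built once and then used to price and hedge American options at all dates and
for all payoffs. For reversible diffusions with curvature bounded below, the
operator truncated at spectral level $\Lambda$ yields prices and hedges with
error $O(\Lambda^{-3/4})$, after a one-line change to the backward recursion.
The constant depends neither on the dimension nor on the number of dates. The
proof rests on a dimension-free bound for the perimeter of the exercise region.
For basket puts in the $d$-factor Black-Scholes model we prove a matching lower
bound for every payoff-independent basis. The logarithm of the least rank for
accuracy $\varepsilon$ is of exact order $\log\binom{d+k}{d}$, with
$k=\lceil\varepsilon^{-4/3}\rceil$ for prices and hedges and
$k=\lceil\varepsilon^{-4/5}\rceil$ for representing prices alone. For European
puts, $k=O(\log(1/\varepsilon))$ is enough.
\end{abstract}

\section{Introduction}
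An American option on many assets is usually priced by a backward recursion in
which each continuation value is replaced by a linear combination of basis
functions \citep{LS01,TVR01}. The size of the basis governs the cost. A basic
question is how this size must grow with the accuracy, the number of assets and
the number of exercise dates.

The convergence theory of regression Monte Carlo does not settle this.
\citet{Egloff05} and \citet{Zanger09} bound the pricing error in terms of the
best approximation error of the basis, with factors that grow with the number
of dates. \citet{YangLi24} treat prices and hedges with sparse Hermite
expansions, and reduce the error to best approximation in a Gaussian Sobolev
space. These approximation errors are easy to bound when the dates are far
apart, because one transition smooths the value function. That smoothing
disappears in the American limit.

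For neural networks, \citet{Gonon22} shows that discrete-time stopping values
can be expressed with size polynomial in the dimension and the inverse accuracy.
There the number of dates is fixed and the network depends on the payoff.
For European contracts, \citet{Gonon23} obtains dimension-free rates with random
features.

Our starting point is the offline-online method of \citet{MSS26}. They learn a
low-rank conditional mean embedding (CME) of the one-step transition and apply
this one operator at all dates and strikes. \citet{GMP19} use a related
decomposition with Chebyshev interpolation. The error bound of \citet{MSS26} is
proportional to the number of dates. Their rank is selected from the kernel
matrices, which carry no information on the singularity that early exercise
creates. Their analysis therefore leaves open which rank is sufficient for an
American option and which rank is necessary. We answer both questions.
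\begin{enumerate}
\item We bound the total variation of the early exercise premium density
  independently of the dimension (Theorem~\ref{thm:reg}). In particular,
  polynomials of degree $k$ approximate American basket put prices with error
  $Ck^{-5/4}$, for any number of assets and any correlations.
\item We show that a single operator, truncated at spectral level $\Lambda$,
  computes prices and hedges with error $C\Lambda^{-3/4}$ on all sufficiently
  fine time grids (Theorem~\ref{thm:scheme}). The bound persists when the
  operator is learned from one simulated sample
  (Proposition~\ref{prop:learn}).
\item We determine the least rank in the Black-Scholes model, jointly in
  dimension and accuracy (Theorem~\ref{thm:rank}). For $k\le d$, no basis of
  size $\binom{d+k}{d}$ improves on the price-and-hedge error of our recursion
  by more than a constant factor.
\end{enumerate}

Several ingredients have classical precedents. In fixed dimension, bounded
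variation of the reaction term of an elliptic obstacle problem goes back to
\citet{BK74}. We use a discrete $L^1$ contraction in the spirit of \citet{CT80}.
The passage from Gaussian perimeter to Hermite tails is that of \citet{KOS08},
based on \citet{Ledoux94}. Our recursion is an exact penalty method built on the
inequality of \citet{LS70}. Its analysis begins with an energy estimate of the
type of \citet{Falk74}, and its rate corresponds to the order $3/2$ that
quadratic finite elements nearly attain for elliptic obstacle problems
\citep{BHR77}; see \citet{Papa24} for recent high-order methods. Lower bounds
from almost orthogonal ridge functions appear in \citet{Barron93} and
\citet{YS19}. To our knowledge, the dimension-free regularity, the optimal error
bound for the recursion and the resulting rank law are new.

Section~\ref{sec:model} sets up the pricing problem and
Section~\ref{sec:scheme} the recursion. Sections~\ref{sec:reg}
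and~\ref{sec:back} treat the approximation error and the backward error.
Section~\ref{sec:rank} gives the optimal rank, and Section~\ref{sec:concl}
discusses what remains open. The proofs are in the appendices.

\section{American option pricing}\label{sec:model}
\subsection{Optimal stopping framework}
Let $\Xcal$ be a complete connected Riemannian manifold, for example $\R^d$ with
the inverse diffusion matrix as metric. Let $\pi=e^{-U}\mathrm{vol}$ be a
probability measure, with $U$ smooth and
\[
\mathrm{Ric}+\nabla^2U\ge-\kappa,\qquad\kappa\ge0.
\]
The state process $X$ has generator $-A$, where $A=-\Delta+\nabla U\cdot\nabla$,
and its conditional expectation operators are $P_t=e^{-tA}$. We assume that $A$
has discrete spectrum. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for
the norm and inner product of $L^2(\pi)$, and $\|\cdot\|_1$ for the norm of
$L^1(\pi)$. The space $H^1(\pi)$ has squared norm $\|v\|^2+\|\nabla v\|^2$, and
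$\|\nabla v\|=\|A^{1/2}v\|$. For a horizon $T$, put
$\tn{w}^2=\int_0^T\|w(t)\|^2\dd t$.

The curvature bound is used only through the inequalities
\begin{equation}\label{eq:BE}
\|\nabla P_sv\|_1\le e^{\kappa s}\|\nabla v\|_1,\qquad
\|v-P_sv\|_1\le e^{\kappa s}\sqrt{2s}\,\|\nabla v\|_1,\qquad v\in H^1(\pi).
\end{equation}
The first is the integrated strong gradient bound. The second follows by duality
from $\|\nabla P_sv\|_\infty\le e^{\kappa s}(2s)^{-1/2}\|v\|_\infty$, a
consequence of the reverse local Poincar\'e inequality; see \citet{Ledoux94} and
\citet[Sections~3.2 and~4.7]{BGL14}.

A contract pays the discounted amount $g(t,X_t)$ on exercise at $t<T$, and
$g(T,X_T)+\xi(X_T)$ at maturity. We suppose that
$g(t,X_t)+\int_0^tf(s,X_s)\dd s$ is a martingale, so that $f=Ag-\partial_tg$ is
the cost of waiting. The discounted price is then $V=g+u$, with time value
\begin{equation}\label{eq:u}
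u(t,x)=\sup_{t\le\tau\le T}\E\Big[\xi(X_T)1_{\{\tau=T\}}
-\int_t^\tau f(s,X_s)\dd s\Bigm|X_t=x\Big],
\end{equation}
the supremum being over stopping times. The hedge is $\nabla V$. By It\^o's
isometry, a gradient error measured in $\tn{\cdot}$ is, up to the factor
$\sqrt2$, the root mean square error of the hedging martingale when $X_0\sim\pi$.

We call a contract \emph{admissible} with constant $M$ if the following hold.
\begin{itemize}
\item[\textbf{(H1)}] $f\le M$ and $\tn{f}+\tn{\partial_tf}+\tn{\nabla f}\le M$.
\item[\textbf{(H2)}] $\xi\ge0$, $\|\xi\|+\|\nabla\xi\|\le M$, and for $0<s\le1$,
\[
\|\xi-P_s\xi\|_1\le Ms,\qquad\|\xi-P_s\xi\|\le Ms^{3/4}.
\]
\end{itemize}
The cost $f$ may change sign, and (H2) allows a kink at maturity. Nothing is
assumed about the exercise boundary. Constants $C$ may change from line to line
and depend only on $\kappa$, $T$ and $M$. Note that (H1) gives
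$\sup_t\|f(t)\|\le C$.

\subsection{Basket puts in the Black-Scholes model}\label{sec:BS}
Fix $r,\sigma,K>0$ and calendar times $0<\theta_0<\theta_1<\theta_2$. Let $W$ be
a Brownian motion in $\R^d$. An asset, or a portfolio with constant proportions,
with volatility vector $a$ has value
$S^a_\theta=\exp(a\cdot W_\theta+(r-|a|^2/2)\theta)$. A \emph{basket put} is an
American put with strike $K$ and maturity $\theta_2$ on a finite sum
\[
\sum_ip_iS^{a_i},\qquad p_i\ge0,\quad\sum_ip_i=1,\quad|a_i|\le\sigma .
\]
This includes arithmetic baskets with arbitrary correlations.

Set $\theta=\theta_0e^{2t}$ and $X_t=W_\theta/\sqrt\theta$, and let $T_1$ and $T$
correspond to $\theta_1$ and $\theta_2$. Then $X$ is the stationary
Ornstein-Uhlenbeck process, $\pi$ is the standard Gaussian measure and
$\kappa=0$. Errors in $L^2(\pi)$ are thus errors under the actual law of the
assets at each date. The eigenfunctions of $A$ with eigenvalue at most $k$ span
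the polynomials of degree at most $k$, a space of dimension $\binom{d+k}{d}$.

The discounted basket is the martingale $b(t,X_t)$, where
$b(t,x)=\sum_ip_i\exp(\sqrt\theta\,a_i\cdot x-|a_i|^2\theta/2)$. Exercise out of
the money can always be replaced by waiting until maturity. Hence the put is the
contract
\begin{equation}\label{eq:put}
g=Ke^{-r\theta}-b,\qquad f=2r\theta Ke^{-r\theta},\qquad\xi=g(T)^-.
\end{equation}

\begin{proposition}[Admissibility]\label{prop:adm}
Every basket put is admissible, with $M$ depending only on $r$, $\sigma$, $K$,
$\theta_0$ and $\theta_2$.
\end{proposition}
The proof is in Appendix~\ref{app:adm}. In statements about basket puts, the
positive constants $c$ and $C$ depend only on $r,\sigma,K,\theta_0,\theta_1$ and
$\theta_2$.

\section{The low-rank recursion}\label{sec:scheme}
For $\Lambda\ge1$, let $\Pi=\Pi_\Lambda$ be the spectral projection of $A$ on
$[0,\Lambda]$, let $m$ be its rank, and put $Q=Q_\Lambda=I-\Pi$. Let $h=T/N$,
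$t_j=jh$ and $I_j=[t_j,t_{j+1})$. The offline object is $\Pi P_h$, a best
approximation of rank $m$ to the one-step conditional expectation operator. It
does not depend on the date or on the contract.

The cost of waiting for one step is
\[
hf_j=g(t_j)-P_hg(t_{j+1})=\int_0^hP_sf(t_j+s)\dd s .
\]
In terms of time values, the exact Bermudan recursion starts from $u_N=\xi$ and
reads
\begin{equation}\label{eq:berm}
c_j=P_hu_{j+1},\qquad hq_j=\min\{c_j,hf_j\},\qquad u_j=c_j-hq_j=(c_j-hf_j)^+.
\end{equation}
Our low-rank recursion starts from $\tilde u_N=\xi$ and reads
\begin{equation}\label{eq:scheme}
\tilde c_j=\Pi P_h\tilde u_{j+1},\qquad
h\tilde q_j=\min\{\tilde c_j^{\,+},hf_j\},\qquad
\tilde u_j=\tilde c_j-h\tilde q_j .
\end{equation}
We write $\tilde c,\tilde q,\tilde u$ for the step functions with these values
on $I_j$. The computed price is $g+\tilde c$, and the computed hedge is its
gradient.

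\begin{remark}[Capping the exercise premium]
Apart from $\Pi$, the only change in \eqref{eq:scheme} is the positive part. It
would have no effect in \eqref{eq:berm}, where $c_j\ge0$. After truncation,
$\tilde c_j$ can be negative. The usual maximum treats this undershoot as a gain
from exercise, again at every date. In \eqref{eq:scheme} the gain per step is
capped at $hf_j^+$, which for a put is the interest on the strike.
\end{remark}

\section{Dimension-free approximation rate}\label{sec:reg}
We first study the exact solution. Let $\mathrm{TV}(w)$ be the total variation of
$w$ with respect to $\pi$. It is convex, lower semicontinuous on $L^1(\pi)$, and
equal to $\|\nabla w\|_1$ on $H^1(\pi)$. Functions of time are extended by zero
to $t<0$.

\begin{theorem}[Regularity and approximation]\label{thm:reg}
For every admissible contract the following hold.
\begin{enumerate}
\item[(i)] We have $u\in H^1(0,T;L^2(\pi))\cap L^2(0,T;D(A))$, $f\ge0$ a.e.\ on
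$\{u=0\}$, and
\[
\partial_tu-Au=q:=f1_{\{u>0\}},\qquad u(T)=\xi .
\]
\item[(ii)] We have $\int_0^T\mathrm{TV}(q(t))\dd t\le C$. For
$w\in\{q,f^+,f^-\}$ and $0<s\le1$,
\begin{equation}\label{eq:mod}
\int_0^T\langle w,w-P_sw\rangle\dd t\le C\sqrt s,\qquad
\tn{w-w(\cdot-s)}^2\le Cs .
\end{equation}
\item[(iii)] For all $\Lambda\ge1$,
\[
\tn{Qu}\le C\Lambda^{-5/4},\qquad
\sup_t\|Qu(t)\|+\tn{\nabla Qu}\le C\Lambda^{-3/4}.
\]
\end{enumerate}
\end{theorem}
Appendix~\ref{app:reg} contains the proof. The function $f-q$ is the density of
the early exercise premium. For a basket put, $f$ is a positive function of time
alone. Part (ii) then says that the Gaussian perimeter of the exercise region,
averaged over time, is bounded independently of $d$. By comparison, a convex set
in $\R^d$ can have Gaussian perimeter of order $d^{1/4}$ \citep{Nazarov03}.

\section{Backward error and offline training}\label{sec:back}
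The recursion \eqref{eq:scheme} truncates $N$ times. The next theorem shows that
its total error in price and hedge is of the same order as the bound for
truncating the exact solution once.

\begin{theorem}[Error of the low-rank recursion]\label{thm:scheme}
Let $\Lambda\ge1$ and $h\le\Lambda^{-3/2}$. For every admissible contract,
\begin{equation}\label{eq:main}
\sup_{0\le t<T}\|u(t)-\tilde c(t)\|+\tn{\nabla(u-\tilde c)}\le C\Lambda^{-3/4},
\end{equation}
and $\tn{q-\tilde q}\le C\Lambda^{-1/4}$. The constant depends only on $\kappa$,
$T$ and $M$.
\end{theorem}
The proof is given in Appendix~\ref{app:scheme}. The energy estimate alone, with
the trivial bound on $q-\tilde q$, gives $\Lambda^{-5/8}$. To reach the optimal
rate we use that $q$ always sits at an endpoint of its allowed range. The sign
of $q-\tilde q$ is therefore essentially determined by the exercise region, and
Theorem~\ref{thm:reg} makes this sign regular enough to serve as a test function.

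We now learn the operator by simulation. Let $\bm\phi$ be the column vector of an
orthonormal basis of the range of $\Pi$. This range contains the constants, so
$|\bm\phi|\ge1$. Following \citet{CM17}, put $\omega=m/|\bm\phi|^2$. Draw
independent pairs $(x_i,y_i)$, $i\le n$, where $x_i$ has law $\omega^{-1}\pi$ and
$y_i$ is the state reached from $x_i$ after time $h$. Define
\[
\bm G=\frac1n\sum_i\omega(x_i)\bm\phi(x_i)\bm\phi(x_i)^\top,\qquad
\hat{\bm D}=\bm G^{-1}\frac1n\sum_i\omega(x_i)\bm\phi(x_i)\bm\phi(y_i)^\top,
\]
and $\Ical(F)=n^{-1}\sum_i\omega(x_i)\bm\phi(x_i)F(x_i)$. The matrix
$\hat{\bm D}$ is the weighted least-squares CME for the kernel
$\bm\phi(x)^\top\bm\phi(x')$. The online phase computes
$\hat c_j=\bm\phi^\top\hat{\bm z}_j$ from
\[
\hat{\bm z}_{N-1}=\hat{\bm D}\,\Ical(\xi),\qquad
\hat{\bm z}_{j-1}=\hat{\bm D}\big(\hat{\bm z}_j
-\Ical(\min\{\hat c_j^{\,+},hf_j\})\big).
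\]
The same sample serves all dates and contracts.

\begin{proposition}[Learned operator]\label{prop:learn}
Let $h\le\Lambda^{-3/2}$, $0<\delta<1$ and $n\ge24m^2\Lambda^{7/2}/(h\delta)$.
For each admissible contract, with probability at least $1-\delta$, the matrix
$\bm G$ is invertible and \eqref{eq:main} holds with $\hat c$ in place of
$\tilde c$.
\end{proposition}
This is proved in Appendix~\ref{app:learn}. For $h\asymp\Lambda^{-3/2}$, the
sample size is $O(m^2\Lambda^5/\delta)$. We have not optimized it.

\section{The optimal rank}\label{sec:rank}
We return to basket puts and write $H^0(\pi)=L^2(\pi)$. For $\nu\in\{0,1\}$,
define
\[
e_\nu(m,d)=\inf_{(H_t)}\ \sup_{V}\
\Big(\int_0^{T_1}\dist_{H^\nu(\pi)}\big(V(t),H_t\big)^2\dd t\Big)^{1/2}.
\]
The supremum is over the prices of all basket puts. The infimum is over all
spaces $H_t\subset H^\nu(\pi)$ spanned by $m$ functions that depend measurably on
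$t$. The basis may thus depend on the model and the date, but not on the
contract. The case $\nu=0$ measures prices, and $\nu=1$ prices and hedges. The
integral stops before maturity, so that the kink of the terminal payoff plays no
role. The least rank for accuracy $\varepsilon$ is
\[
m_\nu(\varepsilon,d)=\min\{m:e_\nu(m,d)\le\varepsilon\}.
\]

\begin{theorem}[Optimal rank]\label{thm:rank}
There are constants $c,C,\varepsilon_0>0$ such that the following hold for all
$d\ge2$.
\begin{enumerate}
\item[(i)] If $1\le k\le d$ and $m=\binom{d+k}{d}$, then
\[
ck^{-5/4}\le e_0(m,d)\le Ck^{-5/4},\qquad ck^{-3/4}\le e_1(m,d)\le Ck^{-3/4}.
\]
\item[(ii)] If $\varepsilon\le\varepsilon_0$,
$k_0=\lceil\varepsilon^{-4/5}\rceil$ and $k_1=\lceil\varepsilon^{-4/3}\rceil$,
then
\[
c\log\binom{d+k_\nu}{d}\le\log m_\nu(\varepsilon,d)\le C\log\binom{d+k_\nu}{d},
\qquad\nu=0,1 .
\]
\end{enumerate}
The upper bounds are attained by polynomials. For $\nu=1$ they are attained by
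the output $\Pi g+\tilde c$ of the recursion \eqref{eq:scheme}.
\end{theorem}
The proof is in Appendix~\ref{app:rank}. For $d\ge\varepsilon^{-2}$, part (ii)
reads
\[
m_0(\varepsilon,d)=d^{\Theta(\varepsilon^{-4/5})},\qquad
m_1(\varepsilon,d)=d^{\Theta(\varepsilon^{-4/3})}.
\]
At fixed accuracy the rank is therefore polynomial in the dimension, and no
choice of kernel lowers the order of the exponent.

\begin{remark}[The cost of early exercise]
The European price $P_{T-t}(g(T)^+)$ has a Hermite tail of size $Ce^{-ck}$ in
$H^1(\pi)$ for $t\le T_1$. Degree $C\log(1/\varepsilon)$ is thus enough for all
European basket puts. At accuracy $\varepsilon=d^{-5/4}$, European prices need
rank at most $d^{O(\log d)}$, while American prices need rank $2^{\Theta(d)}$.
Our lower bound uses puts on single long-short portfolios $S^a$. Each of these
is a one-dimensional problem. The bound measures the cost of sharing one basis
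among them.
\end{remark}

\begin{remark}[Finitely many dates]
By \eqref{eq:quad} and \eqref{eq:round} below, the Bermudan continuation value
$P_hg(t_{j+1})+c_j$ of a basket put is within $Ch\log(eN)$ of $V(t)$ in
$L^2(\pi)$, for $t\in I_j\cap[0,T_1]$. The lower bound for $\nu=0$ therefore also
holds for Bermudan continuation values once
$N\ge C\varepsilon^{-1}\log(1/\varepsilon)$. It applies to the low-rank CME of
\citet{MSS26}, for any kernels and any sample chosen without reference to the
contract.
\end{remark}

\section{Conclusion}\label{sec:concl}
A single low-rank operator prices and hedges American options at a rate whose
constant is independent of the dimension and of the number of dates. For
Black-Scholes basket puts, the logarithm of its rank is optimal up to a constant
factor.

Two questions remain open. For prices alone we have identified the optimal basis
size, but we do not know a recursion with the operator $\Pi P_h$ that attains
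the best-approximation rate $\Lambda^{-5/4}$. Our assumptions also do not cover
the correlated Heston model, or payoffs such as the max-call that have kinks in
the money.

\appendix
\section{Proof of Proposition~\ref{prop:adm}}\label{app:adm}
\begin{proof}
Condition (H1) is clear from \eqref{eq:put}. Put $K'=Ke^{-r\theta_2}$ and
$\ell=\log b(T,\cdot)$, so that
\[
\xi=(b(T)-K')+(K'-e^\ell)^+.
\]
We check the bounds of (H2) for each summand. The function $b(t)$ is a convex
combination of exponentials with bounded exponent vectors. By rotation
invariance,
\begin{equation}\label{eq:b}
\sup_t\|(I+A)^2b(t)\|\le C .
\end{equation}
Since $\|v-P_sv\|\le s\|Av\|$, this settles the first summand.

The gradient and Hessian of $\ell$ are the mean and covariance of a probability
distribution on the vectors $\sqrt{\theta_2}\,a_i$. Hence $|\nabla\ell|\le C$ and
$|\nabla^2\ell|_{\rm HS}\le\trace\nabla^2\ell\le C$. Choose a bounded $C^2$
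function $\vartheta$ with two bounded derivatives, equal to $K'-e^y$ for
$y\le\log K'$ and negative for larger $y$. The second summand is $F^+$, where
$F=\vartheta(\ell)$. We have $|F|+|\nabla F|\le C$, and the Gaussian Bochner
identity gives $\|AF\|^2=\|\nabla F\|^2+\|\nabla^2F\|^2\le C$.

Let $J=P_s(F^+)-(P_sF)^+$. Jensen's inequality and the Gaussian Poincar\'e
inequality give
\[
0\le J\le\big(P_s(F^2)-(P_sF)^2\big)^{1/2}\le C\sqrt s.
\]
By invariance of $\pi$,
$\|J\|_1=\int\big(F^+-(P_sF)^+\big)\dd\pi\le\|F-P_sF\|\le Cs$. Thus
$\|J\|\le Cs^{3/4}$. The bound $|P_s(F^+)-F^+|\le J+|P_sF-F|$ now gives (H2).
\end{proof}

\section{Proof of Theorem~\ref{thm:reg}}\label{app:reg}
For a sequence $(w_j)_{j<N}$, let $w^h$ be the step function equal to $w_j$ on
$I_j$. The definition of $f_j$, together with (H1), \eqref{eq:BE} and
$\|v-P_sv\|\le\sqrt s\|\nabla v\|$, gives
\begin{equation}\label{eq:fj}
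\max_j\|f_j\|+h\sum_j\|\nabla f_j\|_1+\sum_{j\ge1}\|f_j-f_{j-1}\|_1\le C,
\qquad\tn{f^h-f}\le C\sqrt h .
\end{equation}
We also need a quadrature estimate. If $\max_i\|w_i\|\le C$ and $t,t'\in I_j$,
then
\begin{equation}\label{eq:quad}
\Big\|h\sum_{j<i<N}P_{t_i-t'}w_i-\int_t^TP_{s-t}w^h(s)\dd s\Big\|\le Ch\log(eN).
\end{equation}
Indeed, the spectral theorem gives
$\|P_a-P_{a'}\|\le\min\{1,|a-a'|/\min(a,a')\}$. For $s\in I_i$, the times
$t_i-t'$ and $s-t$ are at least $(i-j-1)h$ and differ by at most $2h$. Summing
over $i$ gives \eqref{eq:quad}.

\begin{proof}[Proof of the theorem]
\emph{Step 1: discrete variation bounds.}
Consider \eqref{eq:berm} with $h\le1$. Since $c_j\ge0$, we have
$-f_j^-\le q_j\le f_j$, and so $|q_j|\le|f_j|$.

On $\{c_j\le hf_j\}$ we have $\nabla u_j=0$ and $h\nabla q_j=\nabla c_j$ almost
everywhere. On the complement, $\nabla u_j=\nabla c_j-h\nabla f_j$ and
$\nabla q_j=\nabla f_j$. Hence
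$|\nabla u_j|+h|\nabla q_j|\le|\nabla c_j|+2h|\nabla f_j|$, and \eqref{eq:BE}
yields
\[
\|\nabla u_j\|_1+h\|\nabla q_j\|_1
\le e^{\kappa h}\|\nabla u_{j+1}\|_1+2h\|\nabla f_j\|_1 .
\]
Multiply by $e^{\kappa t_j}$ and sum. The terms in $u$ telescope, leaving
\begin{equation}\label{eq:BVx}
h\sum_j\|\nabla q_j\|_1\le
e^{\kappa T}\Big(\|\nabla\xi\|_1+2h\sum_j\|\nabla f_j\|_1\Big)\le C .
\end{equation}

The functions $(c-a)^+$ and $\min\{c,a\}$ are nondecreasing in $c$, add up to
$c$, and are $1$-Lipschitz in $a$. Since $P_h$ is a contraction on $L^1(\pi)$,
it follows that for $1\le j<N$,
\[
\|u_{j-1}-u_j\|_1+h\|q_{j-1}-q_j\|_1\le\|u_j-u_{j+1}\|_1+2h\|f_{j-1}-f_j\|_1 .
\]
By (H2), $\|u_{N-1}-u_N\|_1\le\|P_h\xi-\xi\|_1+h\|q_{N-1}\|_1\le Ch$. Summing
and dividing by $h$, we obtain
\begin{equation}\label{eq:BVt}
\sum_{j=1}^{N-1}\|q_{j-1}-q_j\|_1\le C .
\end{equation}

\emph{Step 2: the American limit.}
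The function $u_j$ is the value of \eqref{eq:u} at $t_j$ when stopping is
restricted to the grid. Delaying a stopping time by at most $h$ loses at most
$Mh$, because $f\le M$ and $\xi\ge0$. Thus $0\le u(t_j)-u_j\le Mh$. Likewise, for
$t\in I_j$, the function $u(t)$ is within $Mh$ of
$P_{t_{j+1}-t}u_{j+1}-\int_t^{t_{j+1}}P_{s-t}f(s)\dd s$. Unrolling
\eqref{eq:berm} gives
\begin{equation}\label{eq:round}
\Big\|u(t)-P_{T-t}\xi+h\sum_{j<i<N}P_{t_i-t}q_i\Big\|\le Ch .
\end{equation}
Along a sequence $h\to0$, the functions $q^h$ converge weakly in
$L^2(\mathrm dt\otimes\pi)$ to some $q\le f$. By \eqref{eq:quad} and
\eqref{eq:round},
\[
u(t)=P_{T-t}\xi-\int_t^TP_{s-t}q(s)\dd s .
\]
Since $\xi\in D(A^{1/2})$ and $q\in L^2$, the spectral theorem gives the
regularity in (i) and the equation $\partial_tu-Au=q$.

In particular, $u$ is continuous in time with values in $L^2(\pi)$, so
$u^h\to u$ strongly. Passing to the limit in
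$\int_0^T\langle f^h-q^h,u^h\rangle\dd t=0$ shows that $q=f$ on $\{u>0\}$.

Weak derivatives vanish almost everywhere on level sets, and
$D(A)\subset H^2_{\rm loc}$. Applying this to $u$ and $\nabla u$ shows that
$\partial_tu=Au=0$ a.e.\ on $\{u=0\}$. There we have $0=q\le f$. This proves (i).

\emph{Step 3: proof of (ii).}
The bounds \eqref{eq:BVx} and \eqref{eq:BVt}, with \eqref{eq:BE}, show that $q^h$
satisfies
\[
\int_0^T\mathrm{TV}(w)\dd t\le C,\quad
\int_0^T\|w-P_sw\|_1\dd t\le C\sqrt s,\quad
\int_0^T\|w(t)-w(t-s)\|_1\dd t\le Cs .
\]
The three functionals are convex and lower semicontinuous on $L^2$, so the bounds
pass to $q$. They hold for $f^-$ by (H1), and hence for
$\rho=q+f^-=f^+1_{\{u>0\}}$. Since $0\le\rho\le M$, the last two imply
\eqref{eq:mod} for $\rho$.

For $f^\pm$, \eqref{eq:mod} follows directly from (H1), using
$\langle w,w-P_sw\rangle\le s\|\nabla w\|^2$. The left-hand sides of
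\eqref{eq:mod} are squares of seminorms. So \eqref{eq:mod} holds for every fixed
linear combination of $\rho$, $f^+$ and $f^-$, including $q$.

\emph{Step 4: proof of (iii).}
Take $s=1/\Lambda$ and use
$1-e^{-\lambda/\Lambda}\ge\frac12\min\{1,\lambda/\Lambda\}$. For any $w$
satisfying \eqref{eq:mod}, and for $\xi$, this gives
\begin{equation}\label{eq:tails}
\tn{Qw}+\Lambda^{-1/2}\tn{\nabla\Pi w}\le C\Lambda^{-1/4},\qquad
\|Q\xi\|+\Lambda^{-1}\|A\Pi\xi\|\le C\Lambda^{-3/4}.
\end{equation}
Testing the equation in (i) with $Qu$ gives
\[
\tfrac12\|Qu(t)\|^2+\int_t^T\|\nabla Qu\|^2\dd s
=\tfrac12\|Q\xi\|^2-\int_t^T\langle Qq,Qu\rangle\dd s .
\]
Since $\|Qu\|\le\Lambda^{-1/2}\|\nabla Qu\|$, Young's inequality and
\eqref{eq:tails} yield
\[
\|Qu(t)\|^2+\int_t^T\|\nabla Qu\|^2\dd s
\le\|Q\xi\|^2+\Lambda^{-1}\tn{Qq}^2\le C\Lambda^{-3/2}.
\]
A second use of $\|Qu\|\le\Lambda^{-1/2}\|\nabla Qu\|$ gives the bound on
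$\tn{Qu}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:scheme}}\label{app:scheme}
\begin{proof}
\emph{Step 1: interpolation in time.}
We have $|\tilde q_j|\le|f_j|$, so $\|\tilde q_j\|\le C$. Unrolling
\eqref{eq:scheme} gives
\[
\tilde c_j=\Pi\Big(P_{T-t_j}\xi-h\sum_{j<i<N}P_{t_i-t_j}\tilde q_i\Big).
\]
Define $v(t)=\Pi\big(P_{T-t}\xi-\int_t^TP_{s-t}\tilde q(s)\dd s\big)$. By
\eqref{eq:quad}, \eqref{eq:tails} and $h\le\Lambda^{-3/2}$,
\begin{equation}\label{eq:interp}
\|v(t)-\tilde c(t)\|+\|v(t)-\tilde u(t)\|
\le2h\|A\Pi\xi\|+Ch\log(eN)\le C\Lambda^{-5/4}.
\end{equation}
Since $v-\tilde c$ lies in the range of $\Pi$, also
$\|\nabla(v-\tilde c)(t)\|\le C\Lambda^{-3/4}$.

\emph{Step 2: the error equation.}
Let $\chi=1_{\{u>0\}}$. By Theorem~\ref{thm:reg}(i), $q=f^+\chi-f^-$. Put
$\tilde\chi_j=\tilde q_j/f_j$ where $f_j>0$, and
$\tilde\chi_j=1_{\{\tilde u_j>0\}}$ elsewhere. Then
$\tilde q_j=f_j^+\tilde\chi_j-f_j^-$. The associated step function $\tilde\chi$
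takes values in $[0,1]$, equals $1$ on $\{\tilde u>0\}$ and equals $0$ on
$\{\tilde u<0\}$. Write
\[
q-\tilde q=\zeta+\eta,\qquad\zeta=f^+(\chi-\tilde\chi),\qquad\psi=f^+(2\chi-1).
\]
Then $|\eta|\le|f-f^h|$, so $\tn{\eta}\le C\Lambda^{-3/4}$ by \eqref{eq:fj}.

If $\zeta>0$, then $\tilde u\le0<u$. If $\zeta<0$, then $u=0\le\tilde u$.
Therefore
\begin{equation}\label{eq:signs}
\zeta\,(u-\tilde u)\ge0,\qquad\zeta\psi=f^+|\zeta|\ge\zeta^2 .
\end{equation}
The error $e=\Pi u-v$ solves
\begin{equation}\label{eq:err}
\partial_te-Ae=\Pi(\zeta+\eta),\qquad e(T)=0 .
\end{equation}
Define the finite numbers $\Ecal$ and $\Scal$ by
\[
\sup_t\|e(t)\|+\tn{\nabla e}=\Lambda^{-3/4}\Ecal,\qquad
\tn{\zeta}=\Lambda^{-1/4}\Scal .
\]
We show that both are bounded.

\emph{Step 3: testing with the error.}
Equation \eqref{eq:err} gives
\[
\tfrac12\|e(t)\|^2+\int_t^T\|\nabla e\|^2\dd s
=-\int_t^T\langle\zeta+\eta,e\rangle\dd s .
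\]
Decompose $e=(u-\tilde u)-Qu+(\tilde u-v)$. By \eqref{eq:signs}, the right-hand
side is at most $\tn{\zeta}\,(\tn{Qu}+\tn{\tilde u-v})+\tn{\eta}\,\tn{e}$.
Theorem~\ref{thm:reg}(iii) and \eqref{eq:interp} bound the bracket by
$C\Lambda^{-5/4}$. Hence
\begin{equation}\label{eq:one}
\Ecal^2\le C(\Scal+\Ecal).
\end{equation}

\emph{Step 4: testing with the exercise region.}
The function $\psi=2q+2f^--f^+$ satisfies \eqref{eq:mod}. Let
$\tau=\Lambda^{-1/2}$ and
\[
\varphi(t)=\frac1\tau\int_0^\tau\Pi\psi(t-s)\dd s .
\]
Then $\varphi(0)=0$ and
$\partial_t\varphi=\tau^{-1}\Pi(\psi-\psi(\cdot-\tau))$. From \eqref{eq:mod} and
\eqref{eq:tails},
\[
\tn{\varphi}\le C,\qquad\tn{\psi-\varphi}\le C\Lambda^{-1/4},\qquad
\tn{\partial_t\varphi}+\tn{\nabla\varphi}\le C\Lambda^{1/4}.
\]
Test \eqref{eq:err} with $\varphi=\Pi\varphi$. There are no boundary terms,
because $\varphi(0)=e(T)=0$. We obtain
\[
\int_0^T\langle\zeta,\varphi\rangle\dd t
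=-\int_0^T\big(\langle e,\partial_t\varphi\rangle
+\langle\nabla e,\nabla\varphi\rangle+\langle\eta,\varphi\rangle\big)\dd t
\le C\Lambda^{-1/2}(\Ecal+1).
\]
By \eqref{eq:signs},
$\tn{\zeta}^2\le\int_0^T\langle\zeta,\varphi\rangle\dd t
+\tn{\zeta}\,\tn{\psi-\varphi}$. Thus
\begin{equation}\label{eq:two}
\Scal^2\le C(\Ecal+\Scal+1).
\end{equation}

Adding \eqref{eq:one} and \eqref{eq:two} gives $\Ecal+\Scal\le C$. Since
$u-\tilde c=Qu+e+(v-\tilde c)$, the bound \eqref{eq:main} follows from
Theorem~\ref{thm:reg}(iii) and Step~1. The bound on $q-\tilde q=\zeta+\eta$
follows as well.
\end{proof}

\section{Proof of Proposition~\ref{prop:learn}}\label{app:learn}
\begin{proof}
Let $\bm D$ be the symmetric matrix with $P_h\bm\phi=\bm D\bm\phi$. Its spectrum
lies in $[e^{-h\Lambda},1]$. When $\bm G$ is invertible,
$\hat{\bm D}-\bm D=\bm G^{-1}\bm R$, where
\[
\bm R=\frac1n\sum_i\omega(x_i)\bm\phi(x_i)
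\big(\bm\phi(y_i)-\bm D\bm\phi(x_i)\big)^\top
\]
has mean zero. Since $\omega|\bm\phi|^2=m$, independence gives
\[
\E|\bm G-\bm I|_{\rm HS}^2\le\frac{m^2}n,\qquad
\E|\bm R|_{\rm HS}^2=\frac mn\trace(\bm I-\bm D^2)\le\frac{2m^2h\Lambda}n .
\]
It also gives $\E|\Ical(F)-\langle\bm\phi,F\rangle|^2\le m\|F\|^2/n$ for
deterministic $F$. The functions $\tilde q_j$ are deterministic. By Minkowski's
inequality,
\[
Z=|\Ical(\xi)-\langle\bm\phi,\xi\rangle|
+h\sum_j|\Ical(\tilde q_j)-\langle\bm\phi,\tilde q_j\rangle|
\]
therefore satisfies $\E Z^2\le Cm/n$. By Markov's inequality, the three bounds
\[
\|\bm G-\bm I\|\le\tfrac12,\qquad\|\bm R\|\le\tfrac12h\Lambda^{-5/4},\qquad
Z\le C\Lambda^{-5/4}
\]
fail with probabilities at most $\delta/6$, $\delta/3$ and $\delta/2$. Assume
that all three hold. Then $\|\hat{\bm D}-\bm D\|\le h\Lambda^{-5/4}$.

Let $\Psi_j(\bm z)=\bm z-\Ical(\min\{(\bm\phi^\top\bm z)^+,hf_j\})$. The scalar
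map $c\mapsto\min\{c^+,a\}$ has difference quotients in $[0,1]$. Hence
$\Psi_j(\bm z)-\Psi_j(\bm z')=(\bm I-\bm G')(\bm z-\bm z')$ for a symmetric matrix
with $0\preceq\bm G'\preceq\bm G\preceq2\bm I$. So $\Psi_j$ is nonexpansive.

Write $\tilde c_j=\bm\phi^\top\bm z_j$. Then
$\bm z_{j-1}=\bm D(\bm z_j-h\langle\bm\phi,\tilde q_j\rangle)$, and the vector in
parentheses has norm at most $\|\tilde u_j\|\le C$. It follows that
\[
|\hat{\bm z}_{j-1}-\bm z_{j-1}|\le(1+h)\big(|\hat{\bm z}_j-\bm z_j|
+h|\Ical(\tilde q_j)-\langle\bm\phi,\tilde q_j\rangle|\big)+Ch\Lambda^{-5/4}.
\]
Similarly, $|\hat{\bm z}_{N-1}-\bm z_{N-1}|\le2Z+Ch\Lambda^{-5/4}$. Iterating
gives $\max_j\|\hat c_j-\tilde c_j\|\le C\Lambda^{-5/4}$. These functions lie in
the range of $\Pi$, so
$\max_j\|\nabla(\hat c_j-\tilde c_j)\|\le C\Lambda^{-3/4}$. Now apply
Theorem~\ref{thm:scheme}.
\end{proof}

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}
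\begin{proof}
Write $B(k)=\binom{d+k}{d}=\prod_{i=1}^k(1+d/i)=\prod_{i=1}^d(1+k/i)$.

\emph{Step 1: upper bound.}
By \eqref{eq:b}, $\|Q_kg(t)\|_{H^1(\pi)}\le Ck^{-3/2}$.
Proposition~\ref{prop:adm} and Theorem~\ref{thm:reg}(iii) with $\Lambda=k$ give
\begin{equation}\label{eq:up}
e_\nu(B(k),d)\le Ck^{\nu/2-5/4},\qquad k\ge1 .
\end{equation}
For $\nu=1$, Theorem~\ref{thm:scheme} shows that $\Pi g+\tilde c$ achieves this
bound.

\emph{Step 2: the Hermite tail of the one-dimensional put.}
Let $V=g+u$ be the price of the put on one asset with volatility $\sigma$, in
dimension one. We claim that for all sufficiently large $k$,
\begin{equation}\label{eq:1d}
\int_0^{T_1}\|Q_kV(t)\|^2\dd t\ge ck^{-5/2}.
\end{equation}
The exercise region is the set of asset prices below a critical value. This
value lies between the positive exercise threshold of the perpetual put and $K$
\citep[Section~25]{PS06}. Hence $q(t,x)=f(t)1_{\{x>x_*(t)\}}$, with $x_*$ bounded
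and $f\ge c$.

Let $X_0$ and $Y$ be independent standard normal variables, and put
$X_s=e^{-s}X_0+\sqrt{1-e^{-2s}}\,Y$. For $s\le1$ and a large constant $C$, the
conditions $x_*<X_0<x_*+\sqrt s$ and $Y\le-C$ imply $X_s\le x_*$. Therefore
\[
\langle q,q-P_sq\rangle=f^2\,\mathbb P(X_0>x_*,\,X_s\le x_*)\ge c\sqrt s .
\]

For $L>1$, let $w=1_{(0,T_1/2)}(t)\,(\Pi_{Lk}-\Pi_k)q$. Integrate the last bound
over $(0,T_1/2)$, split the spectrum at $k$ and $Lk$, and use \eqref{eq:tails}:
\[
c\sqrt s\le s\tn{\nabla\Pi_kq}^2+\tn{w}^2+\tn{Q_{Lk}q}^2
\le Cs\sqrt k+\tn{w}^2+C(Lk)^{-1/2}.
\]
Take $s=s_0/k$ with $s_0$ a small constant, and then fix $L$ large. Together with
\eqref{eq:tails}, this gives $ck^{-1/4}\le\tn{w}\le Ck^{-1/4}$.

Let $\varphi(t)=k\int_0^{1/k}w(t-s)\dd s$. For large $k$ it vanishes at $t=0$ and
for $t\ge T_1$. The second bound of \eqref{eq:mod} holds for $w$, since
$\sup_t\|q(t)\|\le C$. Hence $\tn{w-\varphi}\le Ck^{-1/2}$, and
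\[
\int_0^T\langle q,\varphi\rangle\dd t\ge\tn{w}^2-\tn{Q_kq}\,\tn{w-\varphi}
\ge ck^{-1/2}-Ck^{-3/4}.
\]
On the other hand, $\tn{\partial_t\varphi+A\varphi}\le(2+L)k\tn{w}\le Ck^{3/4}$.
The equation for $u$ then gives
\[
\int_0^T\langle q,\varphi\rangle\dd t
=-\int_0^{T_1}\langle Q_ku,\partial_t\varphi+A\varphi\rangle\dd t
\le Ck^{3/4}\Big(\int_0^{T_1}\|Q_ku\|^2\dd t\Big)^{1/2}.
\]
This proves \eqref{eq:1d} with $u$ in place of $V$. Since
$\|Q_kg(t)\|\le Ck^{-2}$, it holds for $V$.

\emph{Step 3: lower bound for an arbitrary basis.}
For a unit vector $a\in\R^d$, the put on $S^{\sigma a}$ has price
$V^a(t,x)=V(t,a\cdot x)$. Fix $t$ and an even $k$, and put $y_a=Q_kV^a(t)$. Let
$v_i$ be the coefficients of $V(t)$ in the orthonormal Hermite basis. Then
\[
\langle y_a,y_{a'}\rangle_{H^\nu}=\sum_{i>k}(1+i)^\nu v_i^2\,(a\cdot a')^i .
\]
The modulus of this sum is at most $R_t^2(a\cdot a')^k$, where
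$R_t^2=\|y_a\|_{H^\nu}^2\ge k^\nu\|Q_kV(t)\|^2$.

Let $a$ be uniform on the sphere. The operator $\E[y_a\otimes y_a]$ has the same
norm as the integral operator with kernel $\langle y_a,y_{a'}\rangle_{H^\nu}$.
By Schur's test, this norm is at most $R_t^2\beta$, where $\beta=\E[a_1^k]$. The
formula for spherical moments and $d\ge2$ give
\[
\beta^{-1}=\prod_{i=1}^{k/2}\Big(1+\frac{d-1}{2i-1}\Big)
\ge\prod_{i=1}^k\Big(1+\frac d{2i}\Big)^{1/2}\ge B(k)^{1/4}.
\]
The projection of $y_a$ on a space of dimension at most $m$ thus has mean squared
norm at most $mR_t^2\beta$. Since $Q_k$ is an orthogonal projection in
$H^\nu(\pi)$,
\[
\E\dist_{H^\nu}(V^a(t),H_t)^2\ge\E\dist_{H^\nu}(y_a,Q_kH_t)^2
\ge R_t^2(1-m\beta).
\]
Integrate in $t$ and use \eqref{eq:1d}. For all even $k$ above a constant that
does not depend on $d$, we obtain
\begin{equation}\label{eq:low}
m\le\tfrac12B(k)^{1/4}\quad\Longrightarrow\quad e_\nu(m,d)\ge ck^{\nu/2-5/4}.
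\end{equation}

\emph{Step 4: proof of (i).}
For $k\le d$ we have $\log B(k)\le k\log(e(1+d/k))\le3k\log(1+d/k)$. For an
integer $L$, concavity of the logarithm gives
\[
\log B(Lk)\ge\sum_{l=1}^Lk\log\Big(1+\frac d{lk}\Big)
\ge k\log\Big(1+\frac dk\Big)\sum_{l=1}^L\frac1l .
\]
For a large even constant $L$, therefore, $B(Lk)\ge B(k)^8$, and hence
$B(k)\le\frac12B(Lk)^{1/4}$. Now \eqref{eq:low} at degree $Lk$ and \eqref{eq:up}
prove (i).

\emph{Step 5: proof of (ii).}
For integers $L\ge1$, Bernoulli's inequality gives $B(Lk)\le B(k)^L$. So
$\log B(k)\asymp\log B(k_\nu)$ whenever $k\asymp k_\nu$, uniformly in $d$.

By \eqref{eq:up}, $m_\nu(\varepsilon,d)\le B(k)$ for some $k\asymp k_\nu$. For
small $\varepsilon$, there is also an even $k\asymp k_\nu$ to which
\eqref{eq:low} applies, with $ck^{\nu/2-5/4}>\varepsilon$ and $B(k)\ge256$. For
this $k$,
\[
m_\nu(\varepsilon,d)>\tfrac12B(k)^{1/4}\ge B(k)^{1/8}.\qedhere
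\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Bakry et~al.(2014)]{BGL14}
D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov
Diffusion Operators}. Springer, 2014.

\bibitem[Barron(1993)]{Barron93}
A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal
function. \emph{IEEE Trans. Inform. Theory} 39, 1993.

\bibitem[Brezis and Kinderlehrer(1974)]{BK74}
H.~Brezis and D.~Kinderlehrer. The smoothness of solutions to nonlinear
variational inequalities. \emph{Indiana Univ. Math. J.} 23, 1974.

\bibitem[Brezzi et~al.(1977)]{BHR77}
F.~Brezzi, W.~W. Hager and P.-A. Raviart. Error estimates for the finite element
solution of variational inequalities. \emph{Numer. Math.} 28, 1977.

\bibitem[Cohen and Migliorati(2017)]{CM17}
A.~Cohen and G.~Migliorati. Optimal weighted least-squares methods.
\emph{SMAI J. Comput. Math.} 3, 2017.

\bibitem[Crandall and Tartar(1980)]{CT80}
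M.~G. Crandall and L.~Tartar. Some relations between nonexpansive and order
preserving mappings. \emph{Proc. Amer. Math. Soc.} 78, 1980.

\bibitem[Egloff(2005)]{Egloff05}
D.~Egloff. Monte Carlo algorithms for optimal stopping and statistical learning.
\emph{Ann. Appl. Probab.} 15, 2005.

\bibitem[Falk(1974)]{Falk74}
R.~S. Falk. Error estimates for the approximation of a class of variational
inequalities. \emph{Math. Comp.} 28, 1974.

\bibitem[Glau et~al.(2019)]{GMP19}
K.~Glau, M.~Mahlstedt and C.~P\"otz. A new approach for American option pricing:
the dynamic Chebyshev method. \emph{SIAM J. Sci. Comput.} 41, 2019.

\bibitem[Gonon(2022)]{Gonon22}
L.~Gonon. Deep neural network expressivity for optimal stopping problems.
arXiv:2210.10443, 2022.

\bibitem[Gonon(2023)]{Gonon23}
L.~Gonon. Random feature neural networks learn Black-Scholes type PDEs without
curse of dimensionality. \emph{J. Mach. Learn. Res.} 24, 2023.

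\bibitem[Klivans et~al.(2008)]{KOS08}
A.~Klivans, R.~O'Donnell and R.~Servedio. Learning geometric concepts via
Gaussian surface area. \emph{Proc. FOCS}, 2008.

\bibitem[Ledoux(1994)]{Ledoux94}
M.~Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and
Gauss space. \emph{Bull. Sci. Math.} 118, 1994.

\bibitem[Lewy and Stampacchia(1970)]{LS70}
H.~Lewy and G.~Stampacchia. On the smoothness of superharmonics which solve a
minimum problem. \emph{J. Analyse Math.} 23, 1970.

\bibitem[Longstaff and Schwartz(2001)]{LS01}
F.~A. Longstaff and E.~S. Schwartz. Valuing American options by simulation: a
simple least-squares approach. \emph{Rev. Financ. Stud.} 14, 2001.

\bibitem[Multerer et~al.(2026)]{MSS26}
M.~Multerer, P.~Schneider and C.~Segala. Low-rank kernel methods for American
option pricing. arXiv:2605.06349, 2026.

\bibitem[Nazarov(2003)]{Nazarov03}
F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a
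Gaussian measure. \emph{Lecture Notes in Math.} 1807, Springer, 2003.

\bibitem[Papadopoulos(2024)]{Papa24}
I.~P.~A. Papadopoulos. Hierarchical proximal Galerkin: a fast $hp$-FEM solver for
variational problems with pointwise inequality constraints. arXiv:2412.13733,
2024.

\bibitem[Peskir and Shiryaev(2006)]{PS06}
G.~Peskir and A.~Shiryaev. \emph{Optimal Stopping and Free-Boundary Problems}.
Birkh\"auser, 2006.

\bibitem[Tsitsiklis and Van~Roy(2001)]{TVR01}
J.~N. Tsitsiklis and B.~Van~Roy. Regression methods for pricing complex
American-style options. \emph{IEEE Trans. Neural Netw.} 12, 2001.

\bibitem[Yang and Li(2024)]{YangLi24}
J.~Yang and G.~Li. Gradient-enhanced sparse Hermite polynomial expansions for
pricing and hedging high-dimensional American options. arXiv:2405.02570, 2024.

\bibitem[Yehudai and Shamir(2019)]{YS19}
G.~Yehudai and O.~Shamir. On the power and limitations of random features for
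understanding neural networks. \emph{Proc. NeurIPS}, 2019.

\bibitem[Zanger(2009)]{Zanger09}
D.~Z. Zanger. Convergence of a least-squares Monte Carlo algorithm for bounded
approximating sets. \emph{Appl. Math. Finance} 16, 2009.
\end{thebibliography}

\end{document}
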